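\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{^{(i)}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\DeclareMathOperator{\prox}{prox}

\title{A Short Convergence Proof for\\ Robust Block Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorems for the Robust Coordinate Descent (RCD) method of Fountoulakis and Tappenden. A single inequality, obtained by adding two subgradient inequalities, shows that every admissible inexact direction has the same length as the block residual, up to constant factors. One side of this comparison gives almost sure global convergence, without convexity of the smooth term. The other side gives the block quadratic and superlinear rates, now for every value of the proximal parameter. The only probabilistic result needed for global convergence is the first Borel--Cantelli lemma. We also make a few corrections to the original statements, and show by examples that they are necessary.
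\end{abstract}

\section{Introduction}
This paper concerns the composite problem
\begin{equation}\label{eq:F}
  \min_{x\in\R^N} F(x):=f(x)+\Psi(x),
\end{equation}
in which $f$ is continuously differentiable and $\Psi$ is proper, closed, convex and block separable. The RCD method of Fountoulakis and Tappenden \cite{FT} draws a random block of coordinates, approximately minimizes a quadratic model of $F$ on that block, and backtracks along the resulting direction.

The main theorem on RCD \cite[Theorem 4.5]{FT} says that, with probability one, the directions of all blocks and the stationarity residual tend to zero. Its local companions \cite[Theorems 5.5 and 5.9]{FT} treat strongly convex $f$. They say that unit steps are eventually accepted, and that the residual of the updated block is then reduced quadratically or superlinearly. We prove all three results from one estimate on the proximal mapping.

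\subsection{Literature review}
The stopping rule and line search of RCD come from Byrd, Nocedal and Oztoprak \cite{BNO}, who treat a single block and the $\ell_1$ norm. Their global proof uses nonexpansiveness to bound the direction from below. Their local proof is a separate development: a matrix calculation shows that the model residual is strongly monotone when the proximal parameter $\beta$ is small, and then the nonsmooth Newton theory of \cite{FP} is applied. The analysis in \cite{FT} adapts the global argument to blocks. For the local rates it imports a strong monotonicity lemma of Lee, Sun and Saunders \cite{LSS}, again for small $\beta$, and expands $f$ to third order.

Later analyses of inexact randomized block methods use different stopping rules \cite{FCD,LW,ZQ}. For nonconvex $f$, Lee and Wright \cite{LW} and Zhu and Qian \cite{ZQ} bound the expected residual. Yang \cite{Yang} studies exact proximal steps and passes from the sampled block to all blocks almost surely. That argument transfers summability by a conditional Borel--Cantelli lemma on an enlarged probability space.

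The ingredients used below have earlier sources. The line search estimate is that of \cite[Theorem 3.1]{BNO}, and the unit step estimate follows \cite{BNO,LSS,FT}; we only write them more compactly. The monotonicity computation in Lemma~\ref{lem:key} occurs in \cite[Section 2.1]{LSS} and \cite[Lemma 5]{ZQ}, where the curvature term is then discarded. Discarding the other term instead is the classical proof of the error bound for strongly monotone variational inequalities \cite{Pang,FP}; see \cite{PB} for two-sided bounds in that setting. Comparing the true and model residuals through a Taylor remainder is standard for inexact Newton methods \cite{DES,BNO}. Our probabilistic step is a textbook first-entrance argument, which proves a special case of L\'evy's extension of the Borel--Cantelli lemmas.

\subsection{Core ideas and contributions}
We keep the usual sufficient decrease step. The savings are in the rest of the proof.
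\begin{enumerate}
\item \textbf{One inequality for the global and local theory.} The residual must be estimated three times: to show that an inexact direction is not too short, to show that it is not too long, and to compare the true residual with the model residual. When both of its terms are kept, Lemma~\ref{lem:key} gives all three estimates. Strong monotonicity of the residual, the result imported without proof in \cite[Lemma 5.8]{FT}, is not needed at all. Neither are conjugate functions, third derivatives or nonsmooth Newton theory. The restriction on $\beta$ disappears with them.

\item \textbf{Randomness enters through disjoint events.} The residual of the sampled block tends to zero for deterministic reasons. To reach the other blocks we use only that a threshold can be exceeded for the first time at most once. This requires no summability of the residuals, no expected decrease and no martingale theorem. In \cite{FT} this passage is asserted without a detailed argument.

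\item \textbf{Precise statements.} The global proof in \cite{FT} uses two facts that are not among its hypotheses: $F$, rather than $f$, is bounded below, and the tolerances stay away from $1$. The quadratic rate is stated there as a limit, whereas the proof gives an upper bound. We make the two facts explicit and prove the upper bound, with a smaller constant. Section~\ref{sec:examples} shows that the statements are false without these corrections.
\end{enumerate}

\subsection{Format of the paper}
Section~\ref{sec:prelim} fixes notation and proves the basic inequality, and Section~\ref{sec:alg} recalls the method. The main theorem is proved in Section~\ref{sec:global} and the local results in Section~\ref{sec:local}. Section~\ref{sec:examples} contains the examples.

\section{Preliminaries}\label{sec:prelim}
The norm $\|\cdot\|$ is Euclidean, and $\|t\|_H^2=\langle t,Ht\rangle$ for a symmetric positive definite matrix $H$. The parameter $\beta>0$ is fixed and arbitrary.

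\subsection{Block decomposition}\label{sec:blocks}
We are given a family of nonempty subsets $i\subseteq\{1,\dots,N\}$, called blocks, which together cover all coordinates. They may overlap. Let $U_i$ consist of the columns of the identity indexed by $i$, and put $x\ii=U_i^Tx$ and $\nabla_if=U_i^T\nabla f$.

The blocks respect the structure of $\Psi$. By this we mean that, for each $i$, $\Psi(x)$ is the sum of a proper closed convex function $\Psi_i(x\ii)$ and a function of the remaining coordinates. This includes a fixed partition for block separable $\Psi$, and the family of all subsets of a given size for coordinate separable $\Psi$.

\subsection{The model}
For $x$ with $F(x)<\infty$, define the predicted decrease and the linearization error of a step $t$ in block $i$ by
\begin{align*}
 D_i(x;t)&:=\Psi_i(x\ii)-\Psi_i(x\ii+t)-\langle\nabla_if(x),t\rangle,\\
 R_i(x;t)&:=f(x+U_it)-f(x)-\langle\nabla_if(x),t\rangle .
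\end{align*}
The function $D_i(x;\cdot)$ is concave and vanishes at $0$, and
\begin{equation}\label{eq:DR}
 F(x)-F(x+U_it)=D_i(x;t)-R_i(x;t).
\end{equation}
Up to an additive constant, the quadratic model of RCD with matrix $H$ is $\frac12\|t\|_H^2-D_i(x;t)$. In the notation of \cite{FT}, $D_i(x;t)=\ell(x;0)-\ell(x;U_it)$.

\subsection{Proximal mapping and stationarity}
For a proper closed convex function $\Phi$, the point $\prox_{\beta\Phi}(z)$ is the minimizer $p$ of $\beta\Phi(p)+\frac12\|p-z\|^2$. It is characterized by $(z-p)/\beta\in\partial\Phi(p)$. Put
\[
 G_i(y,v):=\tfrac1\beta\big(y-\prox_{\beta\Psi_i}(y-\beta v)\big).
\]
The residuals of the block model and of problem \eqref{eq:F} are
\[
 g_i(x;t):=G_i\big(x\ii+t,\ \nabla_if(x)+Ht\big),\qquad
 g(x;0):=\tfrac1\beta\big(x-\prox_{\beta\Psi}(x-\beta\nabla f(x))\big).
\]
These are the residuals of \cite{FT}, where they are written with conjugates through Moreau's identity $\prox_\Phi(z)+\prox_{\Phi^*}(z)=z$. We have $g(x;0)=0$ exactly when $-\nabla f(x)\in\partial\Psi(x)$. Because $\Psi$ splits along each block, $g_i(x;0)=U_i^Tg(x;0)$.

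The next lemma is the only estimate on the proximal mapping that we use.

\begin{lemma}\label{lem:key}
If $u=G_i(y+t,v+w)-G_i(y,v)$, then
\begin{equation}\label{eq:key}
 \beta\|u\|^2+\langle t,w\rangle\le\|u\|\,\|t+\beta w\|.
\end{equation}
\end{lemma}
\begin{proof}
By the characterization of the proximal point, $G_i(y,v)-v$ is a subgradient of $\Psi_i$ at $y-\beta G_i(y,v)$. Replacing $(y,v)$ by $(y+t,v+w)$ changes this subgradient by $u-w$ and the point by $t-\beta u$. Adding the two subgradient inequalities gives $\langle u-w,t-\beta u\rangle\ge0$, that is, $\beta\|u\|^2+\langle t,w\rangle\le\langle u,t+\beta w\rangle$. Now apply Cauchy--Schwarz.
\end{proof}

\section{The Algorithm}\label{sec:alg}
Fix $x_0$ with $F(x_0)<\infty$, a constant $\theta\in(0,\frac12)$ and a backtracking factor $\rho\in(0,1)$; the analysis in \cite{FT} takes $\rho=\frac12$. At iteration $k$, each block $i$ has a symmetric positive definite matrix $H_k\ii$, which is the matrix used in $g_i(x_k;\cdot)$, and a tolerance $\eta_k^i\in[0,1)$. All choices may depend measurably on the past.

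\medskip
\noindent\textbf{Algorithm (RCD).} For $k=0,1,\dots$:
\begin{enumerate}
\item Draw a block $i=i_k$. Given the past, block $i$ has probability $p_i>0$.
\item If $g_i(x_k;0)=0$, put $t_k\ii=0$. Otherwise take any $t=t_k\ii$ such that
\begin{equation}\label{eq:stop}
 D_i(x_k;t)>\tfrac12\|t\|_{H_k\ii}^2
 \qquad\text{and}\qquad
 \|g_i(x_k;t)\|\le\eta_k^i\|g_i(x_k;0)\|.
\end{equation}
\item Let $\alpha_k$ be the first $\alpha$ among $1,\rho,\rho^2,\dots$ for which
\begin{equation}\label{eq:ls}
 F(x_k)-F(x_k+\alpha U_it_k\ii)\ge\theta D_i(x_k;\alpha t_k\ii).
\end{equation}
\item Put $x_{k+1}=x_k+\alpha_kU_it_k\ii$.
\end{enumerate}

The first condition in \eqref{eq:stop} says that the model decreases. When $g_i(x_k;0)\ne0$, the exact minimizer of the model satisfies both conditions. By \eqref{eq:DR}, the test \eqref{eq:ls} is equivalent to
\begin{equation}\label{eq:ls2}
 R_i(x_k;\alpha t_k\ii)\le(1-\theta)D_i(x_k;\alpha t_k\ii).
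\end{equation}

For a block $i$ that is not drawn, $t_k\ii$ denotes any vector that Step 2 could have returned for it. For the block that is drawn we abbreviate
\[
 t_k:=t_k^{(i_k)},\qquad \eta_k:=\eta_k^{i_k},\qquad r_k:=\|g_{i_k}(x_k;0)\|.
\]

\section{Global convergence without convexity of $f$}\label{sec:global}
There are finitely many blocks, so the constants in the following assumptions can be taken independent of the block.

\begin{assumption}\label{as:H}
There are $0<\lambda\le\Lambda$ with $\lambda I\preceq H_k\ii\preceq\Lambda I$ for all $i$ and $k$.
\end{assumption}

\begin{assumption}\label{as:L}
There is $L>0$ with $\|\nabla_if(x+U_it)-\nabla_if(x)\|\le L\|t\|$ for all $i$, $x$ and $t$.
\end{assumption}

Integrating along a segment gives $R_i(x;t)\le\frac L2\|t\|^2$. We write $\kappa:=1+\beta\Lambda$. The first lemma is the sufficient decrease estimate of \cite{BNO}.

\begin{lemma}\label{lem:dec}
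Let Assumptions \ref{as:H} and \ref{as:L} hold, and put $a=\min\{1,\rho(1-\theta)\lambda/L\}$. Then the line search terminates and $F(x_k)-F(x_{k+1})\ge\frac12\theta a\lambda\|t_k\|^2$.
\end{lemma}
\begin{proof}
Let $i=i_k$ and $0<\alpha\le1$. Concavity and \eqref{eq:stop} give $D_i(x_k;\alpha t_k)\ge\frac12\alpha\lambda\|t_k\|^2$, whereas $R_i(x_k;\alpha t_k)\le\frac12\alpha^2L\|t_k\|^2$. So \eqref{eq:ls2} holds once $\alpha\le(1-\theta)\lambda/L$. Hence $\alpha_k\ge a$, and \eqref{eq:ls} gives the claim.
\end{proof}

The second lemma compares the direction with the residual from both sides.

\begin{lemma}\label{lem:two}
Let Assumption \ref{as:H} hold. For all $i$ and $k$,
\begin{equation}\label{eq:two}
 \frac{\beta(1-\eta_k^i)}{\kappa}\,\|g_i(x_k;0)\|\ \le\ \|t_k\ii\|\ \le\ \frac{\kappa(1+\eta_k^i)}{\lambda}\,\|g_i(x_k;0)\|.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $g_i(x_k;0)\ne0$. Put $t=t_k\ii$ and $u=g_i(x_k;t)-g_i(x_k;0)$. By \eqref{eq:stop}, $\|u\|$ lies between the two numbers $(1\pm\eta_k^i)\|g_i(x_k;0)\|$. Lemma~\ref{lem:key} with $w=H_k\ii t$ gives
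\[
 \beta\|u\|^2+\lambda\|t\|^2\le\kappa\|u\|\,\|t\|.
\]
Dropping one term on the left at a time, we obtain $\beta\|u\|\le\kappa\|t\|$ and $\lambda\|t\|\le\kappa\|u\|$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:global}
Let Assumptions \ref{as:H} and \ref{as:L} hold. On almost every run of RCD for which $\inf_kF(x_k)>-\infty$ and $\limsup_k\eta_k<1$,
\[
 \lim_{k\to\infty}g(x_k;0)=0\qquad\text{and}\qquad\lim_{k\to\infty}t_k\ii=0\quad\text{for every block }i.
\]
In particular, these limits hold with probability one if $F$ is bounded below and the tolerances are bounded away from $1$.
\end{theorem}
\begin{proof}
On such a run $F(x_k)$ decreases to a finite limit. Thus $t_k\to0$ by Lemma~\ref{lem:dec}, and $r_k\to0$ by the left side of \eqref{eq:two}.

Fix a block $i$, a rational $\varepsilon>0$ and an integer $K\ge0$. For $k\ge K$ consider the event
\[
 A_k:=\big\{\|g_i(x_k;0)\|>\varepsilon,\ \text{ and }\ r_j\le\varepsilon\text{ for }K\le j<k\big\},
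\]
which is determined before $i_k$ is drawn. If $A_k$ occurs and $i_k=i$, then $k$ is the first index from $K$ onwards with $r_k>\varepsilon$. The events $A_k\cap\{i_k=i\}$ are therefore disjoint, and
\[
 p_i\sum_{k\ge K}\PP(A_k)=\sum_{k\ge K}\PP\big(A_k\cap\{i_k=i\}\big)\le1 .
\]
By the first Borel--Cantelli lemma, almost surely only finitely many $A_k$ occur. This holds simultaneously for the countably many triples $(i,\varepsilon,K)$.

Take a run outside the exceptional null set on which $r_k\to0$. Given $\varepsilon$, choose $K$ with $r_j\le\varepsilon$ for all $j\ge K$. On this run $A_k$ occurs exactly when $\|g_i(x_k;0)\|>\varepsilon$, so that inequality holds only finitely often. Hence $g_i(x_k;0)\to0$ for every $i$. The blocks cover all coordinates, so $g(x_k;0)\to0$, and the right side of \eqref{eq:two} gives $t_k\ii\to0$.
\end{proof}

\section{Local convergence}\label{sec:local}
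In this section $H_k\ii=\nabla_i^2f(x_k):=U_i^T\nabla^2f(x_k)U_i$.

\begin{assumption}\label{as:sc}
The function $f$ is twice differentiable and strongly convex with parameter $\mu>0$. There are $M_i>0$ with $\|\nabla_i^2f(x+U_it)-\nabla_i^2f(x)\|\le M_i\|t\|$ for all $i$, $x$ and $t$.
\end{assumption}

Put $M=\max_iM_i$. Under Assumptions \ref{as:L} and \ref{as:sc}, Assumption~\ref{as:H} holds with $\lambda=\mu$ and $\Lambda=L$, so $\kappa=1+\beta L$. Also $F$ is bounded below, because $f$ is strongly convex and $\Psi$ has an affine minorant. Integrating the Lipschitz bound on the Hessian once, and then again, gives for $H=\nabla_i^2f(x)$
\begin{align}
 \|\nabla_if(x+U_it)-\nabla_if(x)-Ht\|&\le\tfrac12M_i\|t\|^2,\label{eq:T1}\\
 R_i(x;t)&\le\tfrac12\|t\|_H^2+\tfrac16M_i\|t\|^3.\label{eq:T2}
\end{align}

To obtain unit steps, \cite{BNO,FT} strengthen the first condition in \eqref{eq:stop} to
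\begin{equation}\label{eq:strong}
 \tfrac12\|t\|_{H_k\ii}^2\le(1-\xi)D_i(x_k;t),\qquad\text{with a fixed }\xi\in(\theta,\tfrac12).
\end{equation}

\begin{theorem}\label{thm:unit}
Let Assumption \ref{as:sc} hold and let $i=i_k$. If $t_k$ satisfies \eqref{eq:strong} and $\|t_k\|\le3(\xi-\theta)\lambda_{\min}(H_k\ii)/M_i$, then $\alpha_k=1$.
\end{theorem}
\begin{proof}
By \eqref{eq:T2}, the bound on $\|t_k\|$ and \eqref{eq:strong},
\[
 R_i(x_k;t_k)\le(1+\xi-\theta)\tfrac12\|t_k\|_{H_k\ii}^2\le(1+\xi-\theta)(1-\xi)D_i(x_k;t_k).
\]
The last coefficient equals $1-\theta-\xi(\xi-\theta)\le1-\theta$, so \eqref{eq:ls2} holds at $\alpha=1$.
\end{proof}

\begin{assumption}\label{as:unit}
There is $\delta>0$ such that $\alpha_k=1$ whenever $\|g(x_k;0)\|\le\delta$.
\end{assumption}

This is trivially true if unit steps are taken throughout, as is assumed in \cite[Theorem 5.9]{FT}. It also holds whenever \eqref{eq:strong} is enforced. Indeed, \eqref{eq:two} gives $\|t_k\|\le2\kappa\|g(x_k;0)\|/\mu$, so by Theorem~\ref{thm:unit} we may take $\delta=3(\xi-\theta)\mu^2/(2\kappa M)$.

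The local rates concern the block that has just been updated. Write $r_k^+:=\|g_{i_k}(x_{k+1};0)\|$ for its new residual. If $r_k=0$ then $r_k^+=0$, and the ratios below are read as $0$.

\begin{theorem}\label{thm:local}
Let Assumptions \ref{as:L}, \ref{as:sc} and \ref{as:unit} hold, and let $\beta>0$ be arbitrary. At every iteration with $\alpha_k=1$,
\begin{equation}\label{eq:rate}
 r_k^+\le\eta_kr_k+\frac{M_{i_k}\kappa^2(1+\eta_k)^2}{2\mu^2}\,r_k^2 .
\end{equation}
Moreover, the following hold with probability one.
\begin{enumerate}
\item[(i)] If $\eta_k^i=\min\{\frac12,\|g_i(x_k;0)\|\}$, then for all large $k$ both $r_k^+/r_k^2$ and $\EE[\,r_k^+/r_k^2\mid x_k]$ are at most $C:=1+9M\kappa^2/(8\mu^2)$.
\item[(ii)] If $\eta_k^i\to0$ for every $i$, then $r_k^+/r_k\to0$ and $\EE[\,r_k^+/r_k\mid x_k]\to0$.
\end{enumerate}
In (ii), if the tolerances $\eta_k^i$ are not determined by $k$ and $x_k$, the expectation is conditioned on them as well.
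\end{theorem}
\begin{proof}
Let $i=i_k$ and $\alpha_k=1$. The vectors $g_i(x_{k+1};0)$ and $g_i(x_k;t_k)$ are values of $G_i$ with the same first argument $x_{k+1}\ii$. Their second arguments differ by
\[
 w=\nabla_if(x_{k+1})-\nabla_if(x_k)-H_k\ii t_k .
\]
By Lemma~\ref{lem:key} with $t=0$, the two vectors are at distance at most $\|w\|$. Hence \eqref{eq:stop} and \eqref{eq:T1} give $r_k^+\le\eta_kr_k+\frac12M_i\|t_k\|^2$, and the right side of \eqref{eq:two} yields \eqref{eq:rate}.

On the event $\|g(x_k;0)\|\le\delta$, inequality \eqref{eq:rate} holds whichever block is drawn. In cases (i) and (ii) it gives, respectively,
\[
 \frac{r_k^+}{r_k^2}\le C
 \qquad\text{and}\qquad
 \frac{r_k^+}{r_k}\le\max_i\eta_k^i+\frac{2M\kappa^2}{\mu^2}\|g(x_k;0)\|.
\]
The event and the right-hand sides are determined by the variables on which we condition. So, on this event, the conditional expectations obey the same bounds. By Theorem~\ref{thm:global}, $g(x_k;0)\to0$ almost surely. Therefore the event occurs for all large $k$, and the second bound tends to zero.
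\end{proof}

In the range $\beta<1/L$ treated in \cite{FT} we have $\kappa<2$. In case (i), \eqref{eq:rate} then bounds the ratio for block $i$ by $1+9M_i/(2\mu^2)$, compared with $1+9M_i/\mu^2$ in \cite{FT}.

\section{Examples}\label{sec:examples}
These examples are not used in the proofs. They account for the differences between our statements and those printed in \cite{FT}.

\subsection{The tolerances and the quadratic limit}
Let $N=1$, $f(x)=x^2/2$, $\Psi=0$ and $H=1$, so that $g(x;t)=x+t$. Take any $0<x_+<x$ and put $t=x_+-x$. Then $R_1(x;t)=\frac12t^2<\frac12x|t|=\frac12D_1(x;t)$. Thus the model decreases, \eqref{eq:strong} holds, and the unit step is accepted. The residual test holds exactly when $x_+\le\eta x$.

The sequence $x_k=1+1/(k+1)$ is therefore a run of RCD with $\eta_k=x_{k+1}/x_k<1$, and $g(x_k;0)\to1$. So the condition $\eta_k\in[0,1)$ alone does not give global convergence.

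Next let $x_0=\frac12$ and $x_{k+1}=c_kx_k^2$, where $c_k$ alternates between $1$ and $\frac12$. This is a run with $\eta_k=\min\{\frac12,r_k\}$, and $r_k^+/r_k^2=c_k$. So the ratio in Theorem~\ref{thm:local}(i) is bounded but need not have a limit.

\subsection{The lower bound and the blocks}
For $N=1$, $f=0$ and $\Psi(x)=x$, we have $g(x;0)=1$ everywhere. A lower bound on $f$ therefore cannot replace one on $F$.

Section 3.1.1 of \cite{FT} also mentions sampling inside a block of $\Psi$. The block model is defined only if $\Psi$ splits along the sampled set, and that case is covered by Section~\ref{sec:blocks}. Without such a splitting, convergence fails for a familiar reason. Let $N=2$ and $f(x)=\frac12\|x-(1,1)\|^2$, and let $\Psi$ be the indicator function of the diagonal. The origin is not stationary, but changing only one of its coordinates makes $F$ infinite.

\section{Conclusion}
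The convergence theory of RCD reduces to the usual backtracking estimate, Taylor's formula and inequality \eqref{eq:key}. That inequality makes an admissible direction comparable with the block residual. The lower comparison and a first-entrance argument give almost sure global convergence. The upper comparison gives the block quadratic and superlinear rates for every $\beta>0$.

\end{document}
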